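# The consensus threshold of time-varying attention in transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the differential equation model of full self-attention with identity value matrices, tokens that start in a common open hemisphere collapse to one cluster for all bounded, uniformly continuous query-key matrices. We ask how small these matrices must be for collapse to occur from almost every initial condition. For $\ell\ge3$ tokens on $\mathbb S^n$, norm $1/(5\ell)$ suffices, with any number of heads. For $n\ge2$ and even $\ell\ge\max\{4n+4,2000\}$, this is optimal up to an absolute constant: one head with a periodic query-key matrix of rank at most one and norm at most $100/\ell$ can have an exponentially stable periodic solution with $\ell$ distinct tokens. On the circle, norm $1/20$ suffices regardless of $\ell$. For $n\ge2$, we also construct query-key matrices of arbitrarily small norm, independent of $\ell$, under which $\ell$ independent uniform tokens reach consensus with probability exponentially small in $\ell$.

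## 1. Introduction

Attention replaces each token by an average of tokens, so a deep stack of attention layers tends to make them equal. Geshkovski, Letrouit, Polyanskiy and Rigollet [2] modeled this effect by interacting particles on a sphere, with depth as time. Suppose the value matrix is the identity and the query-key matrix is $P=\beta\mathbb I$, with constant $\beta\ge0$. Then almost every initial condition leads to consensus, for any number of tokens [3, 4, 5].

Rodríguez Abella, Silvestre and Tabuada [1] allowed several heads and let $P$ vary with depth. Their Theorem 4.1 gives consensus for identity values and all bounded, uniformly continuous $P_\eta(t)$, provided the tokens start in an open hemisphere. As they note, this covers random prompts that are short compared with the dimension. A long uniform prompt, however, lies in a hemisphere with exponentially small probability.

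It is natural to try to remove the hemisphere when $P(t)$ is small. At $P=0$ the model is the Kuramoto model on the sphere, whose non-consensus equilibria are unstable at a rate independent of the number of tokens. One might therefore expect an absolute bound on $\|P(t)\|$ to suffice. We show that this is true on the circle and false on every other sphere.

**Table 1.** Results for full attention with identity value matrices.

| Result | Theorem 3.1(1) | Theorem 3.1(2) | Theorem 5.1 | Theorem 6.1 |
|---|---|---|---|---|
| Sphere | $n\ge1$ | $n=1$ | $n\ge2$ | $n\ge2$ |
| Tokens | $\ell\ge3$ | $\ell\ge3$ | even $\ell\ge\max\{4n+4,2000\}$ | i.i.d., even density |
| Heads | any | any | one | one |
| $P(t)$ | any continuous | any continuous | some periodic | some eventually periodic |
| Norm bound | $1/(5\ell)$ | $1/20$ | $100/\ell$ | any $b>0$ |
| Statement | consensus a.e. | consensus a.e. | stable non-consensus orbit | consensus has probability $\le Ce^{-c\ell}$ |

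### Contributions of the paper

Theorems 3.1 and 5.1 identify $1/\ell$ as the order of the largest norm bound under which the hemisphere can be dropped. This holds for $n\ge2$ and even $\ell\ge\max\{4n+4,2000\}$, with constants independent of the dimension. Theorem 6.1 shows that the failure can be typical. For uniform tokens, the hemisphere theorem guarantees consensus with probability at least $2^{-\ell}$. When $n\ge2$, only the base of this exponential can be improved, however small a fixed bound is placed on the weights.

The main work is Theorem 5.1. We hold the tokens at a configuration where the flow contracts volume, and then move them so that the contraction is shared equally among all directions. This is the principle of vibrational control [12]. The difficulty is that the control has size $1/\ell$, while the instability has size one. We overcome it by visiting configurations at which consecutive growth rates coincide. This step follows an idea of Bonatti, Díaz and Pujals [13]: in the absence of a dominated splitting, small perturbations produce a homothety.

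Stable non-consensus states are known for constant $P=\beta\mathbb I$ with $\beta<-2/3$ on the circle [5], for non-identity value matrices [8, 9], and for consensus over directed graphs [10]. Suppression of clustering by oscillating weights was observed numerically in [7]. We know of no earlier example with identity values and arbitrarily small query-key matrices.

### Notations and conventions

We write $d=n+1$ and $\Pi_y=\mathbb I-yy^\top$, and $e_1,\dots,e_d$ is the standard basis. The norm $\|\cdot\|$ is the operator norm. A configuration $\mathbf y\in(\mathbb S^n)^\ell$ has mean $m=\frac1\ell\sum_i y_i$ and empirical measure $\rho_{\mathbf y}$. A measure is *even* if it is invariant under $y\mapsto-y$. The Wasserstein distance is denoted by $W_1$.

## 2. Dynamics of transformers

### 2.1. Continuous-time attention model

We study the system
$$
\dot y_i=\frac1h\sum_{\eta=1}^h\sum_{j=1}^\ell\alpha^\eta_{ij}\,\Pi_{y_i}y_j,\qquad
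\alpha^\eta_{ij}=\frac{\exp(y_i^\top P_\eta(t)y_j)}{\sum_k\exp(y_i^\top P_\eta(t)y_k)}.\tag{2.1}
$$
Up to a constant rescaling of time, this is the model of [1] on the sphere with identity value matrices.

**Definition 2.1.** A solution *reaches consensus* if $\max_{i,j}|y_i(t)-y_j(t)|\to0$. The *threshold* $b^*(n,\ell)$ is the supremum of the $b$ with the following property: for every $h$ and all continuous $P_\eta$ with $\|P_\eta(t)\|\le b$, almost every initial condition leads to consensus.

### 2.2. The velocity field

For a probability measure $\rho$ on $\mathbb S^n$, let
$$
Z(z)=\int e^{z\cdot y}\,d\rho(y),\quad M=\nabla\log Z,\quad H=\nabla^2\log Z,\quad X_P[\rho](y)=\Pi_yM(P^\top y).
$$
Then (2.1) reads $\dot y_i=\frac1h\sum_\eta X_{P_\eta}[\rho_{\mathbf y}](y_i)$. All tokens follow the same smooth field, so distinct tokens never meet.

The vector $M(z)$ and the matrix $H(z)$ are the mean and covariance of a probability measure on the sphere. Hence
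$$
|M|\le1,\qquad H\succeq0,\qquad \operatorname{tr}H\le1,\qquad |M(z)-M(0)|\le|z|.\tag{2.2}
$$
If $\rho$ is even, then $M$ is odd and $H(0)$ equals $\Sigma=\int yy^\top d\rho$.

## 3. Consensus for small weights

**Hypothesis 3.1.** We have $\ell\ge3$, and every $P_\eta$ is continuous with $\|P_\eta(t)\|\le b\le1$.

We write the formulas for one head. For several heads, each is averaged over $\eta$. Set $\gamma=e^{2b}-1$, $z_i=P^\top y_i$ and $\lambda_i=y_i\cdot M(z_i)$. Note that $|\ell\alpha_{ij}-1|\le\gamma$.

The divergence of (2.1) on $(\mathbb S^n)^\ell$ is
$$
\operatorname{div}=\sum_i\Big(\operatorname{tr}\big(\Pi_{y_i}H(z_i)P^\top\big)-n\lambda_i\Big)+\sum_i\alpha_{ii}\big(n-z_i\cdot\Pi_{y_i}M(z_i)\big).\tag{3.1}
$$
The first sum comes from differentiating $X_P[\rho](y)$ in $y$, and the second from the dependence of $\rho_{\mathbf y}$ on $y_i$. The second sum is at least $e^{-2b}(n-b)\ge n(1-3b)$.

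We use a form of Rantzer's density criterion [14].

**Lemma 3.1.** Let $\psi$ be positive, smooth and integrable on an invariant open set of full measure. The initial conditions for which $\liminf_{t\to\infty}(\operatorname{div}+\frac d{dt}\log\psi)>0$ form a null set.

*Proof.* At these points, the Jacobian of the time-$t$ map with respect to the finite measure $\psi\,\mathrm{vol}$ tends to infinity. Its integral is constant, so Fatou's lemma applies. ∎

**Lemma 3.2.** Under Hypothesis 3.1, almost every solution with $|m(t_0)|>2\gamma$ for some $t_0$ reaches consensus.

*Proof.* Let $r=|m|$, $e=m/r$, $s_i=|\Pi_{y_i}e|$ and $\omega=\frac1\ell\sum_i s_i^2$. Decomposing $y_j$ along $e$ gives $|\Pi_{y_i}y_j|\le s_i+s_j$. Therefore
$$
\dot r=r\omega+\frac1\ell\sum_{i,j}\Big(\alpha_{ij}-\frac1\ell\Big)\Pi_{y_i}e\cdot\Pi_{y_i}y_j\ge(r-2\gamma)\omega.
$$
After $t_0$, the function $r$ is nondecreasing, and $\omega$ is integrable and Lipschitz. Thus $\omega\to0$, and each $y_i\cdot e$ tends to $1$ or $-1$. Let $I$ be the set of indices with limit $1$, and let $k=|I|$. Then $r\to(2k-\ell)/\ell\ge1/\ell$. It suffices to show that each $I$ with $\ell/2<k<\ell$ occurs only on a null set.

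Fix $i_0\in I$ and put $\lambda=\lambda_{i_0}$. For $i\in I$ we have $\lambda_i=\lambda+o(1)$, and
$$
\lambda\le\sum_{j\in I}\alpha_{i_0j}+o(1)\le\sum_j\alpha_{jj}+o(1).
$$
For $i\notin I$ we have $\lambda_i\le-r+\gamma+o(1)\le-1/(2\ell)+o(1)$. Moreover, $\Pi_eM$ and $\Pi_eH$ tend to zero uniformly in $z$. Hence (3.1) gives
$$
\operatorname{div}\ge-n(k-1)\lambda+\frac1{2\ell}+o(1).
$$

For $i,j\in I$, the vector $y_i-y_j$ is orthogonal to $y_i+y_j=2e+o(1)$. Consequently,
$$
\tfrac12\tfrac d{dt}|y_i-y_j|^2=(y_i-y_j)\cdot\big(M(z_i)-M(z_j)\big)-\tfrac{\lambda_i+\lambda_j}2|y_i-y_j|^2=-(\lambda+o(1))|y_i-y_j|^2.
$$
Take $\psi=\big(\sum_{i,j\in I}|y_i-y_j|^2\big)^{-\kappa/2}$ with $\kappa=n(k-1)-1/(4\ell)$. This function is integrable because its singular set has codimension $n(k-1)$. Since $\operatorname{div}+\frac d{dt}\log\psi\ge1/(4\ell)+o(1)$, Lemma 3.1 concludes the proof. ∎

**Theorem 3.1.** For $\ell\ge3$:

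1. $b^*(n,\ell)\ge1/(5\ell)$ for every $n\ge1$;
2. $b^*(1,\ell)\ge1/20$.

*Proof.* By Lemma 3.2, it suffices to show that the solutions with $|m(t)|\le2\gamma$ for all $t$ form a null set.

(1) Let $b=1/(5\ell)$, so that $\gamma\le2.2b$. By (2.2), we have $\sum_i\lambda_i\le\ell|m|^2+\ell b$, and each trace in (3.1) is at least $-b$. Hence
$$
\operatorname{div}\ge n(1-3b-2\ell b-4\ell\gamma^2)\ge n(1-0.2-0.4-0.26)>0.
$$
Apply Lemma 3.1 with $\psi=1$.

(2) Let $b=1/20$. In angular coordinates, $\dot\theta_i=v(\theta_i)$ with $v(\theta)=y'(\theta)\cdot M(P^\top y(\theta))$. The first sum in (3.1) equals $\sum_i v'(\theta_i)$. Third derivatives of $\log Z$ along unit vectors are third central moments, so they are bounded by $2$. With (2.2), this gives $|v'|\le2$ and
$$
|v''|\le(2\gamma+b)+2b+(b+2b^2)\le0.416.
$$
Order the tokens cyclically and let $g_i$ be the gaps. Since $\dot g_i/g_i$ is the mean of $v'$ over the $i$-th gap,
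$$
\Big|\tfrac12\big(v'(\theta_i)+v'(\theta_{i+1})\big)-\dot g_i/g_i\Big|\le\tfrac14g_i\max|v''|.
$$
These errors sum to less than $0.66$. The function $\psi=\prod_i g_i^{-\kappa}$ with $\kappa=1-1/(20\ell)$ is integrable, and
$$
\operatorname{div}+\tfrac d{dt}\log\psi\ge0.85-0.66-2\ell(1-\kappa)>0.
$$
Lemma 3.1 applies again. ∎

**Remark 3.1 (Closest results in the literature).** For constant $P=\beta\mathbb I$, the range $0\le\beta\lesssim1/\ell$ appears in [2], and the upper restriction was later removed [4, 5]. Comparing $v'$ across neighboring gaps is an idea used in [5] at equilibria. Corollary 2.6 of [5] gives $b^*(1,\ell)\le2/3$ when $3$ divides $\ell$, so part (2) has the right order.

## 4. Antipodal configurations as a control system

**Hypothesis 4.1.** We have $n\ge2$ and $h=1$, and $P$ takes values in $\mathcal B=\{b\,av^\top:|a|,|v|\le1\}$, where $b>0$.

### 4.1. Relaxed controls

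A *control* is a piecewise continuous family $(\mu_t)_{0\le t\le T}$ of probability measures on $\mathcal B$. A subscript $\mu$ in place of $P$ denotes the average against $\mu$, and the tokens follow $X_{\mu_t}$.

Let $\nu$ be the law of $b\,av^\top$ for independent uniform $a,v$ in the unit ball. It has full support in $\mathcal B$ and is invariant under sign change and orthogonal conjugation. A control is *regular* if $\mu_t\ge\epsilon\nu$ on an initial time interval, for some $\epsilon>0$.

We use two standard facts.

**(F1) Dependence on the measure** [15]. For each control and initial measure $\rho$, there is a unique flow $\phi^\rho_t$ on $\mathbb S^n$ with velocity $X_{\mu_t}[\rho_t]$, where $\rho_t=(\phi_t^\rho)_\#\rho$. It satisfies
$$
\|\phi_t^\rho-\phi_t^{\rho'}\|_{C^1}+W_1(\rho_t,\rho'_t)\le C(n,b,T)\,W_1(\rho,\rho').
$$
This follows from Grönwall's inequality, since $\rho\mapsto X_P[\rho]$ is Lipschitz from $W_1$ to $C^2$.

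**(F2) Chattering** [16, Ch. 8]. For each control there are smooth maps $P^j:[0,T]\to\mathcal B$, vanishing near both endpoints, with $\delta_{P^j(t)}\,dt\to\mu_t\,dt$ weakly. They are obtained by switching rapidly among finitely many matrices and cutting off near the switches. For any vector field on a compact manifold that depends smoothly on $P$, the corresponding flows converge in $C^1$.

**Lemma 4.1.** If $\rho$ is even and $\Sigma$ is invertible, the fields $X_P[\rho]$, $P\in\mathcal B$, span a dense subspace of the continuous odd vector fields on $\mathbb S^n$.

*Proof.* It suffices to show that the maps $y\mapsto M(P^\top y)$ span a dense subspace of the odd maps $\mathbb S^n\to\mathbb R^d$. Let an $\mathbb R^d$-valued measure $\omega$ annihilate them. Write $M(sv)=\sum_{p\text{ odd}}s^pM_p(v)$ for small $s$. Then $M_p(v)\cdot\int(a\cdot y)^p\,d\omega=0$ for all $a,v,p$.

On the sphere, the functions $(a\cdot y)^p$ span all odd polynomials of degree at most $p$. For an odd polynomial $q$, the vector $c=\int q\,d\omega$ is therefore orthogonal to $M_p(v)$ for all large $p$. The bounded analytic function $s\mapsto c\cdot M(sv)$ is then a polynomial, hence constant. Thus $c\cdot\Sigma v=0$ for all $v$, and $c=0$. Odd polynomials are dense in the odd functions, so the Hahn–Banach theorem applies. ∎

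### 4.2. Linearization

Consider $N$ pairs $\pm x_1,\dots,\pm x_N$ with positive weights $w_j$ of sum one. Thus $Z(z)=\sum_jw_j\cosh(z\cdot x_j)$. Pairs remain antipodal, and
$$
\dot x_i=f_P(x)_i=\Pi_{x_i}M(z_i),\qquad z_i=P^\top x_i.
$$
The weights will be $1/N$ except in Lemma 5.5.

Let $\mathcal T_x=\bigoplus_ix_i^\perp$. Given $u\in\mathcal T_x$, displace $x_j$ by $u_j$ and $-x_j$ by $\pm u_j$. The minus sign preserves antipodality and the plus sign breaks it. The two types of displacement span the full tangent space, and each is invariant by symmetry. They change $\log Z(z)$ by $\sum_j\beta_j^\pm(z)\,z\cdot u_j$, where
$$
\beta_j^+=w_j\cosh(z\cdot x_j)/Z,\qquad\beta_j^-=w_j\sinh(z\cdot x_j)/Z.
$$
The variational equations are therefore $\Pi_{x_i}\dot u_i=(L_P^\pm u)_i$, with $L_P^\pm=J_P+K_P^\pm$ and
$$
\begin{aligned}
(J_Pu)_i&=\Pi_{x_i}H(z_i)P^\top u_i-\big(x_i\cdot M(z_i)\big)u_i,\\
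(K_P^\pm u)_i&=\Pi_{x_i}\sum_j\Big(\beta_j^\pm(z_i)u_j+(z_i\cdot u_j)\nabla\beta_j^\pm(z_i)\Big).
\end{aligned}\tag{4.1}
$$
The quantities $f_P$, $J_P$ and $K_P^-$ are odd in $P$, whereas $K_P^+$ is even.

Along a controlled trajectory, let $G^0$ and $G^\pm$ be the solution operators generated by $J_{\mu_t}$ and $L^\pm_{\mu_t}$. We call them *transports*. The derivative of the flow of all $2N$ tokens is $G^-\oplus G^+$. The operator $G^0$ is block diagonal, and its $i$-th block is the derivative of $\phi_T^\rho$ at $\pm x_i$.

Let $\Omega$ be the set of $x$ whose entries span $\mathbb R^d$ and are pairwise non-parallel. It is invariant, because tokens never meet and each $\dot x_i$ is a linear combination of the $x_j$ with bounded coefficients. Let $\Omega'\subset\Omega$ be the open dense subset on which the vectors $\pm x_j\pm x_k$, $j<k$, are all distinct.

### 4.3. Controllability of the transports

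**Lemma 4.2.** Let $x\in\Omega$, and let $\varphi_i:\mathbb R\to\mathbb R$ and $\psi_i:\mathbb R\to x_i^\perp$ be smooth. Suppose that $\sum_i\big(\varphi_i(a\cdot x_i)+a\cdot\psi_i(a\cdot x_i)\big)$ is independent of $a\in\mathbb R^d$. Then each $\psi_i$ is a polynomial. If all $\psi_i$ vanish, each $\varphi_i$ is a polynomial.

*Proof.* Fix $i$. For each $j\ne i$, differentiate twice along a vector $a_j\perp x_j$ with $a_j\cdot x_i=1$. This removes every summand but the $i$-th. If $\psi_i=0$, it gives $\varphi_i^{(2N-2)}=0$. In general, one more derivative along any $\xi\perp x_i$ gives $\xi\cdot\psi_i^{(2N-2)}=0$. ∎

Let $\mathfrak b\subset\operatorname{End}(\mathcal T_x)$ consist of the block diagonal operators. Let $\mathcal V$ be the span of the triples $(f_P,J_P,K_P^-)$, $P\in\mathcal B$, and put $\mathfrak v=\{(J,J+K):(0,J,K)\in\mathcal V\}$.

**Lemma 4.3.**

1. If $x\in\Omega'$, the operators $K_P^+$, $P\in\mathcal B$, lie in no affine hyperplane of $\operatorname{End}(\mathcal T_x)$.
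2. If $x\in\Omega$, then $\mathfrak v$ generates the Lie algebra $\mathfrak b\times\operatorname{End}(\mathcal T_x)$.

*Proof.* By analyticity, an affine relation on $\mathcal B$ holds for all $P=av^\top$, and for these matrices $z_i=(a\cdot x_i)v$. Call $v$ generic if the numbers $\pm v\cdot x_j$ are distinct. For generic $v$, both $H(sv)$ and $\nabla\beta_j^+(sv)$ decay exponentially as $|s|\to\infty$.

(1) Suppose $\operatorname{tr}(C^\top K_P^+)$ is constant, where $C$ has blocks $C_{ik}=\Pi_{x_i}C_{ik}\Pi_{x_k}$. This trace equals $\sum_iF_i(z_i)$, where
$$
F_i(z)=\sum_k\beta_k^+(z)\operatorname{tr}C_{ik}+z\cdot\sum_kC_{ik}^\top\nabla\beta_k^+(z).
$$
By Lemma 4.2, $F_i$ is a polynomial on each line through the origin. It is bounded on generic lines, so $F_i\equiv F_i(0)$.

The expression $Z^2(F_i-F_i(0))$ is a sum of exponentials with affine coefficients. The linear parts of these coefficients must vanish, which gives $\sum_kC_{ik}^\top\nabla\beta_k^+\equiv0$. Drop the index $i$, and set $x_{-k}=-x_k$, $w_{-k}=w_k$ and $C_{-k}=C_k$. Summing over signed indices, the identity becomes
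$$
\sum_{j,k}w_jw_k\,e^{z\cdot(x_j+x_k)}\,C_k^\top(x_k-x_j)=0.
$$
Since $x\in\Omega'$, we obtain $(C_k-C_j)^\top(x_k\pm x_j)=0$. Hence $C_j^\top x_k=C_k^\top x_k$ for all $j,k$. The $x_k$ span $\mathbb R^d$, so all $C_j$ are equal. As $C_kx_k=0$ for each $k$, they vanish.

(2) Let a linear functional vanish on $\mathcal V$, and let $(B_i)$ be its $\mathfrak b$-component. Lemma 4.2 applies with $\psi_i(s)=B_i^\top H(sv)v$. For generic $v$ this polynomial decays, so it is zero. Its value at $s=0$ is $B_i^\top\Sigma v$, and therefore $B_i=0$. It follows that $\mathcal V\supset0\times\mathfrak b\times0$, so $(B,B)\in\mathfrak v$ for all $B\in\mathfrak b$.

The space $\mathcal V$ also contains the derivatives of $(f_P,J_P,K_P^-)$ at $P=0$ in all directions, because $\mathcal B$ spans all matrices. The derivative in the direction $\Sigma^{-1}$ is $(0,0,\Xi)$, where
$$
\Xi_{ik}u=w_k\Pi_{x_i}\big((z\cdot x_k)u+(z\cdot u)x_k\big),\qquad z=\Sigma^{-1}x_i.
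$$
We have $\operatorname{tr}\Xi=nd\ne0$. Every off-diagonal block is nonzero: take $u=z$ if $z\cdot x_k=0$, and a nonzero $u\perp x_i,x_k$ otherwise.

Under brackets with block scalar operators, the off-diagonal block spaces have distinct nonzero weights. Each of them is irreducible under $\mathfrak b$. The generated algebra thus contains $(0,Y)$ for every off-diagonal block $Y$. These generate $0\times\mathfrak{sl}(\mathcal T_x)$, and adding $(0,\Xi)$ and the pairs $(B,B)$ gives everything. ∎

Let $\mathcal S(x,x')$ be the set of transports $G^+$ of regular controls that steer $x$ to $x'$.

**Lemma 4.4.**

1. If $N\ge d+1$, then $\mathcal S(x,x')\ne\emptyset$ for all $x,x'\in\Omega$.
2. Let a regular control start at $x\in\Omega'$. Every map sufficiently close to its transport $G^+$ is realized by a regular control with the same trajectory and the same $G^0,G^-$. In particular, $\mathcal S(x,x')$ is open.
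3. Let $x\in\Omega$. Every pair in $\prod_iSO(x_i^\perp)\times SO(\mathcal T_x)$ is the pair $(G^0,G^-)$ of a control that keeps $x$ fixed. The durations can be bounded uniformly.

*Proof.* (1) The complement of $\Omega$ is algebraic of codimension at least two, so $\Omega$ is connected. By Lemma 4.1, the operator $\Gamma=\int f_Pf_P^\top d\nu$ is invertible on $\mathcal T_x$. A sufficiently slow smooth path in $\Omega$ is then the trajectory of the regular control $\mu_t=(1+\langle f_P,\Gamma^{-1}\dot x\rangle)\nu$.

(2) Take an initial interval on which $x(t)\in\Omega'$ and $\mu_t\ge\epsilon\nu$. Let $\chi$ rise smoothly from $0$ to $1$ within it. For small $Y$, the family $G^+(t)e^{\chi(t)Y}$ is generated by $L^+_{\mu_t}+E_t$, where $E_t=\dot\chi\,G^+Y(G^+)^{-1}$.

By Lemma 4.3(1), the covariance $\mathcal C_t$ of $K_P^+$ under $\nu$ is invertible. Add to $\mu_t$ the signed measure
$$
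\big\langle K_P^+-K_\nu^+,\ \mathcal C_t^{-1}E_t\big\rangle\,\nu.
$$
Its density is small, has mean zero, and is even in $P$. It adds $E_t$ to $K^+$ and leaves $f$, $J$ and $K^-$ unchanged.

(3) By oddness, each element of $\mathfrak v$ is a positive multiple of $(J_\mu,L_\mu^-)$ for a finitely supported probability measure $\mu$ with $f_\mu(x)=0$. By Lemma 4.3(2) and Chow's theorem [16, Ch. 5], a neighborhood of the identity is reachable in bounded time. A fixed power of this neighborhood contains the given compact connected group. ∎

## 5. A stable periodic solution

**Hypothesis 5.1.** Hypothesis 4.1 holds, $\ell=2N\ge\max\{4n+4,2000\}$, and $b=100/\ell$.

### 5.1. Open semigroups of matrices

Let $\mathcal S\subset GL(D,\mathbb R)$ be a nonempty open semigroup, and let $1\le k<D$. A matrix has a *tie at $k$* if its $k$-th and $(k+1)$-th largest eigenvalue moduli coincide. A *$k$-pair* consists of an injective linear map $A:\mathbb R^k\to\mathbb R^D$ and a surjective linear map $A':\mathbb R^D\to\mathbb R^k$.

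Given $G\in\mathcal S$, there is a diagonalizable element of $\mathcal S$ whose eigenvalues are a common power of the eigenvalue moduli of $G$. Indeed, decompose $G$ into real companion blocks. In each block, move the roots slightly along their circles, preserving conjugation symmetry, so that they become simple with arguments in $\pi\mathbb Q$. A suitable power of the perturbed matrix has the required form.

**Lemma 5.1.** Suppose some element of $\mathcal S$ has a tie at $k$. For every $k$-pair, $\det(A'GA)$ takes both signs along some path of matrices $G\in\mathcal S$.

*Proof.* By the preceding observation and openness, in some basis $\mathcal S$ contains a positive diagonal matrix $\Lambda$ whose entries decrease strictly except that $\Lambda_k=\Lambda_{k+1}$. Let $Q_\theta$ rotate these two coordinates. It commutes with $\Lambda$, so for large $p$,
$$
\Lambda^pQ_\theta=(\Lambda Q_{\theta/p})^p\in\mathcal S\qquad(0\le\theta\le2\pi).
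$$
Choose $g,g'\in\mathcal S$ such that the first $k$ rows of $gA$ and the first $k$ columns of $A'g'$ form invertible matrices. By the Cauchy–Binet formula,
$$
(\Lambda_1\cdots\Lambda_k)^{-p}\det(A'g'\Lambda^pQ_\theta gA)\longrightarrow\langle\xi',\operatorname{Rot}_\theta\xi\rangle.
$$
Here $\xi,\xi'\in\mathbb R^2\setminus\{0\}$ list the minors indexed by $\{1,\dots,k\}$ and $\{1,\dots,k-1,k+1\}$. The limit takes both signs. ∎

**Lemma 5.2.** Suppose that for every $1\le k<D$ and every $k$-pair, $\det(A'GA)$ vanishes somewhere on $\mathcal S$. Then $\mathcal S$ contains a positive multiple of the identity.

*Proof.* Choose a basis in which $\mathcal S$ contains a positive diagonal matrix $\Lambda$ with strictly decreasing entries. Fix $k$, and take $G\in\mathcal S$ whose leading principal $k$-minor vanishes.

We may assume its other leading minors are nonzero. To see this, parametrize the leading block as a product of a $k\times(k-1)$ and a $(k-1)\times k$ matrix, leaving the remaining entries free. The product of the other leading minors is a polynomial in these parameters. It is nonzero at the matrix of the transposition $(k\ k{+}1)$, hence on a dense set.

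Gaussian elimination gives $G=U_-WU_+$, where $U_-$ and $U_+$ are lower and upper unitriangular and $W$ is monomial. The leading minors of $G$ and $W$ agree, so the permutation of $W$ is $(k\ k{+}1)$. Now
$$
\Lambda^{p+1}W\Lambda^{p+1}=\big(\Lambda^{p+1}U_-^{-1}\Lambda^{-p}\big)\,\Lambda^pG\Lambda^p\,\big(\Lambda^{-p}U_+^{-1}\Lambda^{p+1}\big).
$$
Both bracketed factors tend to $\Lambda$, so this matrix belongs to $\mathcal S$ for large $p$.

Thus $\mathcal S$ contains monomial matrices for all adjacent transpositions, and hence one for a $D$-cycle. Its $2D$-th power is a positive scalar. ∎

**Remark 5.1.** These lemmas adapt the dichotomy of [13] to our setting, and they are close to the theory of semigroups with interior in [17]. Lemma 4.4(2) plays the role of Franks' lemma [18].

### 5.2. Volume contraction

Let $D=nN$, $R=N-n+1$ and $E=\operatorname{span}(e_1,e_2)$. The base configuration $x^0$ consists of the *ring* tokens
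$$
(\cos\theta_j)e_1+(\sin\theta_j)e_2,\qquad\theta_j=\pi(j-\tfrac12)/R,\quad1\le j\le R,
$$
and the *poles* $e_3,\dots,e_d$. A nonzero sum of two unit vectors in a plane determines the two vectors, so $x^0\in\Omega'$. On $E$ we have $\Sigma=\sigma\mathbb I$, with $\sigma=R/(2N)\ge1/4$.

For $|s|\le b$, let $\mu^s$ be the law of $s\,aa^\top$ with $a$ uniform on the unit circle of $E$. This control keeps $x^0$ fixed. Indeed, $z_i=0$ at the poles, and the velocity of each ring token vanishes by reflection symmetry.

Define a symmetric operator $\Theta$ on $\mathcal T_{x^0}$ as follows. It equals $-1$ on ring displacements normal to $E$, $+1$ on pole displacements in $E$, and $0$ on their orthogonal complement.

**Lemma 5.3.** At $x^0$ we have $\|J_{\mu^s}-\frac{s\sigma}2\Theta\|\le3|s|^3$. The operators $J_{\mu^b}$, $L^-_{\mu^b}$ and $L^+_{\mu^b}$ have negative trace.

*Proof.* We have $H=\sum_j\beta_j^+x_jx_j^\top-MM^\top$. For $|z|\le1$, the bounds $|\beta_j^+-w_j|\le w_j|z|^2$ and $|M|\le|z|$ give
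$$
\|H(z)-\Sigma\|\le2|z|^2,\qquad|M(z)-\Sigma z|\le|z|^3.
$$
The mean of $\mu^s$ is $s/2$ times the projection onto $E$. Substitution in (4.1) proves the first claim.

Next, $\operatorname{tr}\Theta=-(R-2)(n-1)\le-nN/4$. Since $Nb=50$ and $b\le1/20$,
$$
\operatorname{tr}J_{\mu^b}\le-nNb\big(\tfrac1{32}-3b^2\big)\le-1.18\,n.
$$
Each diagonal block of $K_P^\pm$ has norm at most $(1+2b)\cosh(b)/N\le1.11/N$. Thus $\operatorname{tr}K^\pm_{\mu^b}\le1.11\,n$. ∎

### 5.3. Coincidence of growth rates

Define $V_x:\mathbb R^d\to\mathcal T_x$ by $V_xv=(\Pi_{x_i}v)_i$. Then
$$
L_0^+=\tfrac1NV_xV_x^\top,\qquad V_x^\top V_x=N(\mathbb I-\Sigma).
$$
For $x\in\Omega$, the operator $L_0^+$ thus has $d$ positive eigenvalues, those of $\mathbb I-\Sigma$, and their sum is $n$. Its other eigenvalues vanish.

We regard $u\in\mathcal T_x$ as an even function on the tokens $\pm x_j$. If $O\in O(d)$ preserves the weighted token set, it acts by $(Ou)(y)=O\,u(O^{-1}y)$. This action commutes with $L_\mu^+$ whenever $\mu$ is invariant under conjugation by $O$.

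**Lemma 5.4.** For each $k\ne d$ with $1\le k<D$, there is $x\in\Omega'$ such that some element of $\mathcal S(x,x)$ has a tie at $k$.

*Proof.* Consider a continuous path of operators $L$ with a continuous invariant splitting $\mathcal T'\oplus\mathcal T''$, and order eigenvalues by real part. If $e^L$ never has a tie at $k$, the number of the first $k$ eigenvalues that belong to $\mathcal T'$ is constant.

We give paths of configurations, kept fixed by constant controls $\mu$, for which strict inequalities force this number to differ at the two ends. Replacing $\mu$ by $(1-\epsilon)\mu+\epsilon\nu$ makes the controls regular. For small $\epsilon$, this preserves the equilibria, the splitting and the inequalities.

*Case $k<d$.* Take $P=0$. Apply $\operatorname{diag}(e^s,1,\dots,1)$ to $x^0$ and normalize the tokens. These configurations lie in $\Omega'$, and $\Sigma$ is diagonal. Let $\mathcal T'$ and $\mathcal T''$ be the $-1$ and $+1$ eigenspaces of the reflection of the first coordinate. Among the eigenvectors $V_xe_j$, only $V_xe_1$ belongs to $\mathcal T'$.

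For $s\ll0$, the entry $\Sigma_{11}$ is strictly the smallest, so the first eigenvalue belongs to $\mathcal T'$. For $s\gg0$, it is strictly the largest, so the first $d-1$ eigenvalues belong to $\mathcal T''$.

*Case $k>d$.* Take $x^0$ and $\mu^s$, with $s$ in a small interval around zero. Let $\mathcal T'$ consist of the ring displacements normal to $E$ that have sum zero, and let $\mathcal T''$ be its orthogonal complement. The projection onto $\mathcal T'$ is $\frac12(1-O_1)(1-\bar O_2)$, where $O_1$ is the reflection in $E$ and $\bar O_2$ averages the rotations of $E$ by multiples of $\pi/R$. The splitting is therefore invariant.

By Lemma 5.3 and the evenness of $K_P^+$,
$$
L^+_{\mu^s}=L_0^++\tfrac{s\sigma}2\Theta+O(s^2).
$$
The first $d$ eigenvalues stay away from zero and belong to $\mathcal T''$. The others are $\frac{s\sigma}2\kappa+o(s)$, where $\kappa$ ranges over the eigenvalues of the compression of $\Theta$ to $\ker L_0^+=\{\sum_i u_i=0\}$. The smallest $\kappa$ is $-1$. Its eigenspace is exactly $\mathcal T'$, whose dimension $p$ satisfies $0<p<D-d$.

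The eigenvalues of $\mathcal T'$ thus come immediately after the first $d$ when $s<0$, and last when $s>0$. The two counts are $\min\{k-d,p\}$ and $\max\{0,k-D+p\}$, which differ for $d<k<D$. ∎

The remaining index $k=d$ separates the unstable directions of uniform attention from the neutral ones. To treat it, we gather all but two pairs near one axis.

**Lemma 5.5.** There are $x\in\Omega'$, $x'\in\Omega$ and a segment in $\mathcal S(x,x')$ on which $\det(V_{x'}^\top GV_x)$ takes both signs.

*Proof.* First work in $\mathbb R^3$, with the three pairs $o=(e_1,e_2,e_3)\in\Omega'$ and weights $(w_1,w,w)$, where $w=1/N$ and $w_1=1-2w$. The matrix $P=-be_1e_1^\top$ keeps $o$ fixed.

By coordinate reflections, $L_P^+$ preserves each of the three planes $\{u:u_i\in\mathbb Re_j\text{ for all }i\}$. By (4.1), its matrices for $j=1$ and for $j=2,3$ are, respectively,
$$
\begin{pmatrix}w-bw_1&w\\w&w-bw_1\end{pmatrix},\qquad
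\begin{pmatrix}w_1e^b/Z_1&w/Z_1\\w_1&w\end{pmatrix},\qquad Z_1=w_1\cosh b+2w.
$$
The first has negative eigenvalues, because $bw_1>2w$. The second has positive trace and determinant, and it occurs twice. Hence the third and fourth eigenvalues have equal real parts. This remains true for $(1-\epsilon)\delta_P+\epsilon\nu$ with small $\epsilon$, because exchanging $e_2$ and $e_3$ is still a symmetry.

Apply Lemma 5.1 to the open semigroup $\mathcal S(o,o)$, with $A=V_o$ and $A'u=\sum_jw_ju_j$. We obtain a loop at $o$ with $\det(A'G^+A)<0$.

Extend the matrices of this control by zero to $\mathbb R^d$, and apply it to the $N$ equally weighted pairs $\bar x=(e_1,\dots,e_1,e_2,e_3)$. Displacements in $\mathbb R^3$ that agree on the repeated pair follow the weighted system. For $j\ge4$, displacements $u_i=c_ie_j$ satisfy
$$
\dot c_i=\sum_k\beta_k^+(z_i)c_k-\big(x_i\cdot M(z_i)\big)c_i,
$$
which preserves positivity. Thus $V_{\bar x}^\top G^+V_{\bar x}$ is block diagonal and has negative determinant.

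Replace $\bar x$ by a nearby $x\in\Omega'$, and $\mu_t$ by $(1-\epsilon)\mu_t+\epsilon\nu$. By continuity, $\det(V_{x(t)}^\top G^+(t)V_x)$ is negative at the final time. It is positive at $t=0$, so it vanishes at some $t_1>0$. Put $x'=x(t_1)$. The set $\mathcal S(x,x')$ is open and $G\mapsto V_{x'}^\top GV_x$ is a surjective linear map. The determinant therefore takes both signs in every ball around $G^+(t_1)$. ∎

**Lemma 5.6.** The semigroup $\mathcal S(x^0,x^0)$ contains a positive multiple of the identity.

*Proof.* We verify the hypothesis of Lemma 5.2 for a $k$-pair $(A,A')$.

For $k\ne d$, take $x$ from Lemma 5.4, and choose $g\in\mathcal S(x^0,x)$ and $g'\in\mathcal S(x,x^0)$. Apply Lemma 5.1 to $\mathcal S(x,x)$ and the pair $(gA,A'g')$.

For $k=d$, take $x,x'$ from Lemma 5.5. Choose $g\in\mathcal S(x^0,x)$ and $g'\in\mathcal S(x^0,x^0)\mathcal S(x',x^0)$. Both sets are open, so we may assume that $V_x^\top gA$ and $A'g'V_{x'}$ are invertible. By pausing at $x$ and $x'$ with $P=0$, we find that
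$$
G_t=g'\,e^{tL_0^+(x')}\,G\,e^{tL_0^+(x)}\,g\in\mathcal S(x^0,x^0)\qquad\text{for }G\in\mathcal S(x,x').
$$
As $t\to\infty$, the operator $e^{-nt}\bigwedge^de^{tL_0^+(x)}$ converges to the orthogonal projection onto $\bigwedge^d\operatorname{im}V_x$, and likewise at $x'$. Hence $e^{-2nt}\det(A'G_tA)$ converges to a nonzero constant times $\det(V_{x'}^\top GV_x)$. For large $t$, it changes sign along the segment of Lemma 5.5. ∎

### 5.4. Stability analysis

**Theorem 5.1.** Let $n\ge2$, and let $\ell\ge\max\{4n+4,2000\}$ be even. There is a smooth $T$-periodic matrix $P(t)$, for some $T>0$, with $\operatorname{rank}P(t)\le1$ and $\|P(t)\|\le100/\ell$, such that (2.1) with $h=1$ has a $T$-periodic solution $\mathbf y^*$ with these properties:

1. At all times, its tokens are distinct, span $\mathbb R^{n+1}$, and form antipodal pairs.
2. All its Floquet multipliers have modulus less than one, so it is exponentially stable.
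3. For $\rho^*=\rho_{\mathbf y^*(0)}$, the derivative of $\phi_T^{\rho^*}$ at each $y_i^*(0)$ has spectral radius less than one.

Consequently,
$$
\frac1{5\ell}\le b^*(n,\ell)\le\frac{100}\ell.
$$

*Proof.* For every $G\in GL(p,\mathbb R)$, there is $Q\in SO(p)$ such that $QG$ has spectral radius $|\det G|^{1/p}$. To see this, write $G=OS$ in polar form. Let $C$ be a signed cyclic permutation of an orthonormal eigenbasis of $S$, with $\det C=\det O$. Then $Q=CO^{-1}$ satisfies $(QG)^p=\pm(\det S)\mathbb I$.

We concatenate three loops at $x^0$.

*First loop.* Visit the $N$ cyclic relabelings of $x^0$ along fixed paths, and hold each for a time $\tau$ with $\mu^b$. Call the transports $A^0,A^-,A^+$. Every token occupies every position once, so each block of $A^0$ has determinant of modulus $O(e^{\tau\operatorname{tr}J_{\mu^b}})$. Similarly, $|\det A^\pm|=O(e^{N\tau\operatorname{tr}L^\pm_{\mu^b}})$. By Lemma 5.3, all these determinants tend to zero as $\tau\to\infty$.

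*Second loop.* Lemma 4.4(3) provides transports $(Q^0,Q^-,B^+)$, where the block rotation $Q^0$ and the rotation $Q^-$ are arbitrary. The duration is bounded, so $|\det B^+|$ is bounded.

*Third loop.* Start from the loop of Lemma 5.6. By Lemma 4.4(2), its scalar transport can be multiplied by any small rotation without changing the other two transports. Every rotation is a fixed power of a small one. Repeating the loop therefore gives transports $(B^0,B^-,cQ^+)$, where $B^0,B^-,c$ are fixed and $Q^+$ is an arbitrary rotation.

The total transports are
$$
B^0Q^0A^0,\qquad B^-Q^-A^-,\qquad cQ^+B^+A^+.
$$
The first two are conjugate to $Q^0(A^0B^0)$ and $Q^-(A^-B^-)$. Choose $Q^0$ block by block, then $Q^-$, and finally $Q^+$, as in the first paragraph. For large $\tau$, all three spectral radii are less than one.

Now apply (F2) to the $\ell$ tokens together with one massless point, and extend $P^j$ periodically. For large $j$, the period map contracts a small ball around $(x^0,-x^0)$ in an adapted norm. Its fixed point is the limit of the iterates of $(x^0,-x^0)$, so it is antipodal. It converges to $(x^0,-x^0)$ as $j\to\infty$. Property (1) follows from the invariance of $\Omega$, and (2) and (3) follow from $C^1$ convergence.

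The basin of $\mathbf y^*$ is open, and $m(t)\to0$ on it. This gives the upper bound on $b^*$. The lower bound is Theorem 3.1(1). ∎

**Remark 5.2 (Choice of norm).** The Frobenius norm, used in [1], dominates the operator norm and equals it in rank one. Both bounds therefore hold for it as well.

**Remark 5.3 (Closest result in the literature).** For identity values, [5] disproves almost global consensus on the circle with constant $P=\beta\mathbb I$, $\beta<-2/3$. The norm in Theorem 5.1 tends to zero with $\ell$, which by Theorem 3.1(2) is impossible on the circle.

## 6. Random initial conditions

The basin in Theorem 5.1 may be small. We now use its tokens as cluster centers for longer prompts.

**Hypothesis 6.1.** We have $n\ge2$ and $h=1$. The initial tokens are independent, with a common even and absolutely continuous law $\rho_0$.

Fix $N\ge\max\{2d,1000\}$. Let $P$, $\mathbf y^*$ and $\rho^*$ be given by Theorem 5.1 for $2N$ tokens, and take $\mathcal B$ with norm bound $50/N$.

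**Lemma 6.1.** For every $\varepsilon>0$, all $\rho$ in some $W_1$-neighborhood of $\rho^*$ satisfy $\sup_{t\ge0}W_1(\rho_t,\rho_t^*)\le\varepsilon$ under the weights $P$.

*Proof.* Let $\Phi$ be the period map of the $2N$ tokens, and use the maximum metric on configurations. Replace $T$ by a multiple, so that the derivatives in Theorem 5.1(2) and (3) have norm at most $1/4$. For all small $r$, the following then hold, the second by (F1):

- $\Phi$ maps the $r$-ball around $\mathbf y^*(0)$ into the $r/2$-ball.
- If $W_1(\rho,\rho^*)\le2r$, then $\phi_T^\rho$ is $1$-Lipschitz on each of the disjoint balls $B(y_i^*(0),2r)$.

Take $\delta\ll r$. Call $\rho$ *trapped* if there is a configuration $\xi$ within $r$ of $\mathbf y^*(0)$ such that
$$
\rho\big(B(\xi_i,\delta)\big)>\frac1{2N}-\delta\qquad\text{for every }i.
$$
The trapped measures contain a neighborhood of $\rho^*$. Each satisfies $W_1(\rho,\rho_\xi)=O(\delta)$, and hence $W_1(\rho,\rho^*)\le2r$.

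By (F1), the configuration $\xi'_i=\phi_T^\rho(\xi_i)$ is within $O(\delta)$ of $\Phi(\xi)$, so it is within $r$ of $\mathbf y^*(0)$. Also, $\phi_T^\rho$ maps $B(\xi_i,\delta)$ into $B(\xi_i',\delta)$. Thus $\rho_T$ is trapped. Induction and (F1) give $W_1(\rho_t,\rho_t^*)=O(r)$ uniformly in $t$. ∎

**Lemma 6.2.** Under Hypothesis 6.1, some control steers $\rho_0$ into any given neighborhood of $\rho^*$.

*Proof.* We first find an odd isotopy that does so. In an affine chart of $\mathbb{RP}^n$, parallel hyperplanes divide the image of $\rho_0$ into $N$ open slabs of mass $1/N$. Each slab contains a compact box with almost all its mass. A compactly supported field contracts the boxes toward their centers. Since $n\ge2$, a further isotopy carries the centers to the $N$ points of $\mathbb{RP}^n$ that support $\rho^*$.

Lift these isotopies to the sphere. We obtain a smooth odd field $Y_s$, $0\le s\le1$, whose flow $\varphi_s$ takes $\rho_0$ as close to $\rho^*$ as desired. The measures $(\varphi_s)_\#\rho_0$ have densities, so $\Sigma\succeq2c\,\mathbb I$ along this path for some $c>0$.

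Let $\mathcal K$ be the compact set of even probability measures with $\Sigma\succeq c\,\mathbb I$, and fix $\delta>0$. By Lemma 4.1 and oddness in $P$, each $(s,\rho)\in[0,1]\times\mathcal K$ admits a finite positive measure $\mu$ on $\mathcal B$ with
$$
\|X_\mu[\rho]-Y_s\|_\infty<\delta.
$$
This inequality is open in $(s,\rho)$. By compactness, finitely many $\mu$ suffice, and there is a uniform time step during which a suitable choice stays valid.

Start from $\rho_0$, and at each step choose $\mu$ according to the current measure. By Grönwall's inequality, the resulting flow stays within $C\delta$ of $\varphi_s$, where $C$ depends only on $Y$. For small $\delta$ the measure remains in $\mathcal K$, so the construction continues up to $s=1$. Normalizing each $\mu$ to a probability measure only changes the duration of its step. ∎

**Theorem 6.1.** Assume Hypothesis 6.1, and let $b>0$ and $0<\varepsilon<1$. There are constants $c,C>0$ and a smooth, eventually periodic matrix $P(t)$ with $\operatorname{rank}P(t)\le1$ and $\|P(t)\|\le b$, all independent of $\ell$, such that
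$$
\Pr\Big(\sup_{t\ge0}|m(t)|>\varepsilon\Big)\le Ce^{-c\ell}\qquad\text{for every }\ell.
$$
In particular, $2^{-\ell}\le\Pr(\text{consensus})\le Ce^{-c\ell}$.

*Proof.* Choose $N$ as above with $50/N\le b$. By Lemma 6.2, a control steers $\rho_0$ into the interior of the neighborhood of Lemma 6.1.

This control can be replaced by a smooth matrix function. The constant in (F1) depends only on $n$, the norm bound and the duration, so we may approximate $\rho_0$ by an empirical measure and apply (F2). Follow this initial phase with the periodic weights of Theorem 5.1. Both pieces vanish near the junction, so the result is smooth.

The solutions starting at $\rho_0$ and at $\rho^*$ stay even and hence have mean zero. By (F1) and Lemma 6.1, every measure in some weak neighborhood of $\rho_0$ keeps a mean of norm at most $\varepsilon$ forever. This neighborhood contains one defined by finitely many continuous test functions. By Hoeffding's inequality, the initial empirical measure misses it with probability at most $Ce^{-c\ell}$.

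Consensus forces $|m|\to1$, which gives the upper bound. With probability $2^{-\ell}$, all tokens start in a fixed open hemisphere. Since $P$ is bounded and uniformly continuous, they then reach consensus by [1, Theorem 4.1]. ∎

**Remark 6.1 (Closest results in the literature).** For unnormalized mean-field attention, [6] proves clustering from $L^2$ densities with nonzero mean when $|\beta|$ is below a bound depending on the density. It also indicates an extension to small, slowly varying weights. Token distributions are steered in finite time in [11], using value matrices and feed-forward layers. Theorem 6.1 uses only a small query-key matrix, and its conclusion holds for all time.

**Remark 6.2 (Limitations).** For fixed $n\ge2$, Theorem 6.1 shows that $b^*(n,\ell)\to0$ along odd $\ell$ too, but we obtain the rate $1/\ell$ only for even $\ell$. We do not estimate the period, the switching speed, or the constants $c$ and $C$. The weights are designed, so these results limit what a norm bound can guarantee and make no claim about trained models.

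## References

[1] Á. Rodríguez Abella, J. P. Silvestre, P. Tabuada, *The asymptotic behavior of attention in transformers*, arXiv:2412.02682.

[2] B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet, *A mathematical perspective on Transformers*, Bull. Amer. Math. Soc. 62 (2025).

[3] J. Markdahl, J. Thunberg, J. Gonçalves, *Almost global consensus on the n-sphere*, IEEE Trans. Automat. Control 63 (2018).

[4] C. Criscitiello, Q. Rebjock, A. D. McRae, N. Boumal, *Synchronization on circles and spheres with nonlinear interactions*, arXiv:2405.18273.

[5] Y. Polyanskiy, P. Rigollet, A. Yao, *Synchronization of mean-field models on the circle*, arXiv:2507.22857.

[6] S. Chen, Z. Lin, Y. Polyanskiy, P. Rigollet, *Quantitative clustering in mean-field transformer models*, arXiv:2504.14697.

[7] A. Massucco, L. Del Grande, M. Carioni, C. Brune, C.-B. Schönlieb, *Multi-headed transformer architectures as time-dependent Wasserstein gradient flows*, arXiv:2605.18870.

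[8] C. Altafini, *Asymptotic analysis of discrete-time self-attention dynamics in transformers*, arXiv:2610.13518.

[9] J. Yi, *Attention can hold tokens apart: stable clusters beyond the value spectrum in causal self-attention*, arXiv:2611.39030.

[10] G. Sidorenko, J. Thunberg, *Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs*, arXiv:2610.28341.

[11] B. Geshkovski, P. Rigollet, D. Ruiz-Balet, *Measure-to-measure interpolation using Transformers*, arXiv:2411.04551.

[12] S. M. Meerkov, *Principle of vibrational control: theory and applications*, IEEE Trans. Automat. Control 25 (1980).

[13] C. Bonatti, L. J. Díaz, E. R. Pujals, *A C¹-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources*, Ann. of Math. 158 (2003).

[14] A. Rantzer, *A dual to Lyapunov's stability theorem*, Systems Control Lett. 42 (2001).

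[15] R. L. Dobrushin, *Vlasov equations*, Funct. Anal. Appl. 13 (1979).

[16] A. A. Agrachev, Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.

[17] L. A. B. San Martin, P. A. Tonelli, *Semigroup actions on homogeneous spaces*, Semigroup Forum 50 (1995).

[18] J. Franks, *Necessary conditions for stability of diffeomorphisms*, Trans. Amer. Math. Soc. 158 (1971).
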